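\documentclass[10pt]{article}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\sP}{\mathsf{P}}
\newenvironment{proof}{\noindent\emph{Proof.} }{\hfill$\Box$\medskip}

\begin{document}

\title{Infinitely many levels of Replica Symmetry Breaking\\
at the tricritical point of random $(2+p)$-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study random formulas with $\rho N$ clauses of length two and $\Delta N$
clauses of length three. Let $\Delta_*$ be the tricritical connectivity, the
largest $\Delta$ for which the ground state energy per site vanishes at
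$\rho=1$. Let $\Delta_R$ be the value predicted by ultrametric trial functions
with $R$ levels of replica symmetry breaking. We prove that $\Delta_*<\Delta_R$
for every finite $R$, although $\Delta_R\downarrow\Delta_*$ by the
M\'ezard-Parisi formula. Hence for each $R$ there is an open interval of values
of $p$, depending on $R$, in which random $(2+p)$-SAT becomes unsatisfiable
strictly below the $R$-level prediction. In particular there is an interval of
$p$ in which survey propagation gives the wrong satisfiability threshold.
\end{abstract}

\noindent{\em Key words and phrases:} random satisfiability, survey propagation,
replica symmetry breaking, ultrametric multi-overlap structures.


\section{Introduction}

L. De Sanctis (\cite{lds}) carried the variational principle of Aizenman, Sims
and Starr (\cite{ass}) over to K-SAT, and proposed to optimize it over
ultrametric structures with non-random multi-overlaps and any number $R$ of
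levels. With the structures of M\'ezard and Parisi (\cite{mp}), the resulting
bound (\cite{fl,pt}) is now known to be exact as $R\to\infty$ (\cite{oai,p1}).
The next question is how many levels are really needed. For the satisfiability
threshold the expected answer is one, which is the survey propagation prediction
(\cite{mmz}). Ding, Sly and Sun (\cite{dss}) proved this for large $K$, and
Panchenko (\cite{p2}) asked whether the variational formula yields it for all
$K\geq3$; see \cite{av,rk} for later work on pure K-SAT. For the ground state
energy well above the threshold, one level is expected to be insufficient
(\cite{mpr}), and Bartha, Sun and Zhang (\cite{bsz}) proved this for regular
NAE-SAT.

Here we show that a threshold itself can require infinitely many levels. The
model is the $(2+p)$-SAT of Monasson, Zecchina, Kirkpatrick, Selman and
Troyansky (\cite{mzkst}), in which a fraction $p$ of the clauses have length
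three and the others have length two. Up to a tricritical value of $p$, the
threshold is $1/(1-p)$, that of the short clauses alone. The tricritical value
is at least $2/5$ (\cite{akkk}) and at most about $1/2$ (\cite{amm}). Replica
symmetric calculations place it between $0.4$ and $0.416$ (\cite{mz,bmw}), and
Monasson and Zecchina left open whether replica symmetry breaking moves it.
Theorem \ref{main} says that it does, and that the prediction obtained with any
finite $R$ is strictly too large. For $p$ between the true value and the
$R$-level one, the $R$-level satisfiability threshold is wrong. We know of no
earlier proof that survey propagation misses the threshold of a mixture of
random K-SAT clauses.

The mechanism is as follows. Near the tricritical point, the cavity fields of an
optimal structure must spread over more and more scales. A level acts on a
single scale, so with $R$ levels there is a long window of scales where the
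structure is replica symmetric, and every such window is unstable. That
non-integer fields signal an instability is an old idea of the physicists
(\cite{mz,mp}), and improving a trial function by inserting a level is the
method of \cite{mpr,bsz}. We have to apply these ideas to an optimizer that is
not known explicitly, and obtain a gain that survives at the tricritical point.


\section{Model, Notations, Definitions}

Take $N$ Boolean variables, a Poisson number of mean $\rho N$ of clauses of
length two, and an independent Poisson number of mean $\Delta N$ of clauses of
length three. All literals are independent and uniform. The $(2+p)$-SAT at
connectivity $\alpha$ is the case $\rho=(1-p)\alpha$, $\Delta=p\alpha$. Let
$U_N$ be the least number of clauses violated by an assignment, and put
\[
e(\rho,\Delta)=\liminf_{N\to\infty}\frac1N\E U_N\ ,\qquad
\Delta_*=\sup\{\Delta: e(1,\Delta)=0\}\ .
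\]
The function $e$ is non-decreasing and Lipschitz. So $e(1,\Delta_*)=0$, and
$\Delta_*\geq2/3$ because the formula is satisfiable with high probability for
$\rho<1$, $\Delta<2/3$ (\cite{akkk}). The variance of $U_N$ is $O(N)$, so $e>0$
implies that with high probability every assignment violates a positive fraction
of the clauses. This does not change if the numbers of clauses are fixed or
repeated variables are forbidden, since only $o(N)$ clauses are affected.

Fix \emph{levels} $0<y_1<\cdots<y_R$, $R\geq1$, and set $y_0=0$,
$y_{R+1}=\infty$. A \emph{field} is a non-negative $\cF_R$-measurable variable
$f$ on a space with a filtration $\cF_0\subset\cdots\subset\cF_R$. We put
\begin{equation}\label{rec}
f_R=f\ ,\qquad f_{j-1}=-\frac1{y_j}\ln\E[e^{-y_jf_j}\,|\,\cF_{j-1}]\ ,\qquad
\Phi(f)=\E f_0\ .
\end{equation}
Independent fields live on a product space with the product filtration. The
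\emph{law} of a field is its iterated conditional law: take the law of $f$ given
$\cF_{R-1}$, then the law of this random measure given $\cF_{R-2}$, and so on,
ending with an unconditional law. Mixtures of laws, and all Poisson numbers, are
decided in $\cF_0$.

\begin{definition}
An \emph{$R$-level structure} consists of levels $y_1,\ldots,y_R$ and of the law
$\nu$ of a bounded field $x$. Its \emph{trial energy} is
\[
\cE_{\rho,\Delta}(\nu)=\Phi(H^+\wedge H^-)-\rho\,\Phi(x\wedge x')
-2\Delta\,\Phi(x\wedge x'\wedge x'')\ .
\]
Here primes denote independent copies, and $H^+,H^-$ are independent, each the
sum of Poisson$(\rho)$ independent copies of $x$ and Poisson$(3\Delta/2)$
independent copies of $x\wedge x'$.
\end{definition}

Up to its sign, this is the zero temperature M\'ezard-Parisi functional
(\cite{mp,p2}), with $x$ the cost of making a literal true. We impose no
symmetry on $\nu$, which only enlarges the trial class. Replica symmetry means
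that $x$ is $\cF_0$-measurable. If $R=1$, $y_1=1$, $x\in\{0,M\}$ and
$M\to\infty$, then $-\cE$ tends to the complexity of survey propagation,
whenever the terms of the latter are finite. The $R$-level prediction of the
tricritical point is
\[
\Delta_R=\inf\{\Delta:\ \cE_{\rho,\Delta}(\nu)>0\ \mbox{for some $\rho\leq1$ and
some $R$-level structure}\}\ .
\]
Multiplying the field by a constant and dividing the levels by it multiplies
$\cE$ by that constant. We call this \emph{rescaling}. Inserting a level at
which nothing is revealed does not change $\cE$. Positive constants $c,C$ may
depend on $R$.


\section{The Structure of the trial function}

The recursion (\ref{rec}) is monotone, and additive on independent fields. Given
a field $g$, the \emph{tilt} by $g$ is the measure with density
$\prod_je^{-y_j(g_j-g_{j-1})}$. By induction, the recursion of $f$ under this
tilt equals $(g+f)_j-g_j$.

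For $y>0$ with $y_l\leq y<y_{l+1}$ let
\[
\eta_y(f)=1-e^{-yf_l}\ .
\]
Let $S$ be a finite rooted tree whose leaves have depth $R$ and carry positive
thresholds. Replicate $f$ along $S$: the root carries the data of $\cF_0$, and
the children of a vertex carry conditionally independent continuations. The
\emph{multi-overlap} $q_f(S)$ is the probability that at every leaf the replica
of $f$ exceeds the threshold. It is affine in the law of $f$, and
$q_{f\wedge g}=q_fq_g$ for independent fields.

For $0<\vartheta<1$, the function $\phi_\vartheta(t)=1-(1-t)^\vartheta$
generates a probability that charges every positive integer, and
\[
1-e^{-yf_l}=\phi_{y/y_{l+1}}\big(\E[1-e^{-y_{l+1}f_{l+1}}\,|\,\cF_l]\big)
\qquad(l<R,\ 0<y<y_{l+1})\ .
\]
The $n$-th power of a conditional probability corresponds to $n$ children, and
$1-e^{-yf}$ is the probability that $f$ exceeds an exponential threshold.
Iterating, and using $-\ln(1-t)=\sum t^n/n$ at the root for $\Phi$, we get
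\begin{equation}\label{trees}
\E\eta_y(f)=\int q_f\,d\sP_y\ ,\qquad \Phi(f)=\int q_f\,d\sm\ .
\end{equation}
The probabilities $\sP_y$ and the $\sigma$-finite measure $\sm$ depend only on
the levels. Since $\sm$ charges every shape and gives the thresholds a positive
density, $\sP_y\ll\sm$. This is the zero temperature form of the expansion in
\cite{fl,pt,lds}; trees with thresholds also appear in \cite{rk}.

For independent fields we have
\begin{equation}\label{table}
\eta_y(f)\eta_y(g)\leq\eta_y(f\wedge g)\leq\eta_y(f)\wedge\eta_y(g)\ ,\qquad
0\leq f_l\wedge g_l-(f\wedge g)_l\leq\frac{\ln2}{y_{l+1}}\ .
\end{equation}
The first inequality follows by induction from
$\phi_\vartheta(st)\geq\phi_\vartheta(s)\phi_\vartheta(t)$, which is Chebyshev's
association inequality. The last follows from the first as $y\uparrow y_{l+1}$,
and the others from monotonicity.

The function $\E\eta_y(f)$ is continuous and non-decreasing. Between levels
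$y\partial_y\eta_y=h(\eta_y)$, where $h(t)=-(1-t)\ln(1-t)$. Hence
\begin{equation}\label{flow}
\frac{d}{dy}\frac{\E\eta_y(f)}{y}=-\frac{\E\psi(\eta_y(f))}{y^2}\ ,\qquad
\psi(t)=t-h(t)\in[t^2/2,t^2]\ .
\end{equation}
For bounded $x$, and any $f$, this gives
\begin{equation}\label{hardy}
\E\eta_y(f\wedge f')\leq y\int_y^\infty(\E\eta_z(f))^2\frac{dz}{z^2}\ ,\qquad
\int q_x^3\,d\sm\leq2\int_0^\infty(\E\eta_y(x))^3\frac{dy}{y^2}\ .
\end{equation}
The first bound is immediate from (\ref{table}) and (\ref{flow}). For the
second, let $t_y=\eta_y(x\wedge x'\wedge x'')$ and $g(y)=\E t_y^2$. The left
side is at most $\int g\,y^{-2}dy$. The jumps of $g$ are upward by Jensen's
inequality, so
\[
\int g\,y^{-2}dy=\int y^{-1}dg\geq2\int(g-\E t_y^3)\,y^{-2}dy\ ,
\]
and $\E t_y^3\leq(\E\eta_y(x))^3$.

We now differentiate the trial energy. Write $q=q_x$ and $L=H^+\wedge H^-$. Let
$Q$ be the tilt by $L$, let $\tilde x=(H^+-H^-)_+$ under $Q$ be the \emph{cavity
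field}, and let $\tilde q$ be its multi-overlap. Adding a term $u$ to $H^-$
raises $L$ by $u\wedge\tilde x$. So along $\nu_s=\nu+s\mu$, with $\mu=\nu'-\nu$,
differentiation of the Poisson intensities gives
\begin{equation}\label{first}
\cE'(0)=\int(\tilde q-q)\,q_\mu\,(2\rho+6\Delta q)\,d\sm\ .
\end{equation}
Let $\rho=1$. The intensity of the terms of $H^\pm$ changes by
$s\kappa+\frac32\Delta s^2\mu\wedge\mu$, where $\kappa=\mu+3\Delta\,\nu\wedge\mu$
has mass zero and $\wedge$ is extended bilinearly to laws. Put
\[
J_H(u,u')=\Phi\big((H^++u)\wedge(H^-+u')\big)+\Phi\big((H^++u+u')\wedge H^-\big)\ ,
\]
and let $J_0(u,u')=\Phi(u\wedge u')$ be its value for $H^\pm=0$. The coefficient
of $s^2$ in $\Phi(L)$ is $\iint J_H\,d\kappa\,d\kappa+3\Delta\int\tilde
qq_\mu^2\,d\sm$, and $\iint J_0\,d\kappa\,d\kappa=\int q_\mu^2(1+3\Delta
q)^2d\sm$. Therefore
\begin{equation}\label{second}
\tfrac12\cE''(0)=\int q_\mu^2\,(3\Delta\tilde q+9\Delta^2q^2)\,d\sm
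+\iint(J_H-J_0)\,d\kappa\,d\kappa\ .
\end{equation}

Finally, let $\omega$ be a finite multiple of the law of a bounded field, and
complete $\varepsilon\omega$ to a law with the field $0$. Expanding the Poisson
sums at $\rho=1$, the quadratic terms cancel and
\begin{equation}\label{cubic}
\cE=\varepsilon^3\cK(\omega,\omega,\omega)+O(\varepsilon^4)\ .
\end{equation}
Here $\cK$ is the symmetric trilinear form whose value on independent fields is
\[
k=\Delta\,\Phi(x^1\wedge x^2\wedge x^3)
+\frac13\sum_{\rm cyclic}\Big[\Phi\big(x^1\wedge(x^2+x^3)\big)
-2\Phi(x^1\wedge x^2)\Big]\ .
\]
It vanishes when one field is $0$, and $|k|\leq C\min_ix^i$ for constant fields
and bounded $\Delta$. The constant field $1$ gives $k=\Delta-1$, so
$\Delta_R\leq1$. For $\rho>1$ the same trial gives
$\cE=\varepsilon^2(\rho^2-\rho)+O(\varepsilon^3)>0$.


\section{Generalized Bound and Variational Principle}

We need the interpolation bound of \cite{fl,pt} at each scale $y$ separately,
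and with a mismatch in the connectivity.

\begin{theorem}[Generalized Bound]\label{bound}
Let $x\leq M$ and $0\leq\delta\leq\Delta/4$. Then, for every $y>0$,
\begin{align}
\E\eta_y(L)&\leq yMe(\rho,\Delta-\delta)
+\int\big(\rho q^2+(2\Delta+8\delta)q^3\big)\,d\sP_y\ ,\label{by}\\
\cE_{\rho,\Delta}(\nu)&\leq Me(\rho,\Delta-\delta)+8\delta\int q^3\,d\sm\ .
\label{b0}
\end{align}
\end{theorem}

\begin{proof}
For $s\in[0,1]$ take a formula with connectivities $s\rho$ and
$s(\Delta-\delta)$, where a violated clause costs $M$. Give each of the $2N$
literals an independent cost, paid when it is false, distributed as $H^+$ with
the Poisson means multiplied by $1-s$. The least total cost is a field $U$. With
$y_l\leq y<y_{l+1}$ put $g(s)=-N^{-1}\ln\E e^{-yU_l}$. Then
\[
g(0)=-\ln(1-\E\eta_y(L))\geq\E\eta_y(L)\ ,\qquad g(1)\leq yM\,\E U_N/N\ .
\]
Let $d_\ell$ be the minimum of $M$ and of the increase of $U$ when the literal
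$\ell$ is forced to be true. A new clause raises $U$ by the least $d_\ell$ among
its literals. A new cost $u\leq M$ on $\ell$ raises it by $u\wedge d_\ell$.

Give $\cF_l$ a density proportional to $e^{-yU_l}$, and tilt the later levels by
$U$. Replicate this system along $S$, and let $t$ be the fraction of literals
for which $d_\ell$ exceeds the threshold at every leaf. By (\ref{trees}),
\[
-g'(s)=\int\E\big[(2\rho q+3\Delta q^2)t-\rho t^2-(\Delta-\delta)t^3\big]\,d\sP_y\ .
\]
The bracket equals $\rho q^2+2\Delta q^3-(t-q)^2(\rho+\Delta t+2\Delta q)+\delta
t^3$. The last two terms add up to at most $8\delta q^3$, as one sees by
separating $t\leq2q$ from $t\geq2q$. This proves (\ref{by}). Dividing by $y$ and
letting $y\to0$ gives (\ref{b0}).
\end{proof}

With $\delta=0$ we obtain $\Delta_R\geq\Delta_*$. The next statement is a direct
consequence of the M\'ezard-Parisi formula, and is not used in the proof of
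Theorem \ref{main}.

\begin{theorem}[Variational Principle]\label{vp}
$\Delta_R\downarrow\Delta_*$ as $R\to\infty$.
\end{theorem}

\begin{proof}
Theorem 2.1 of \cite{p1} states that $\liminf N^{-1}\E\ln Z_N$ is at least the
infimum of the M\'ezard-Parisi functional $\mathcal P$ over finite hierarchies,
for any bounded clause law that is invariant under permutations of its inputs.
We apply it at inverse temperature $\beta$, viewing a short clause as a clause
on three inputs that ignores a random one.

We pass to zero temperature as in Section 4 of \cite{p2}. If a trial literal is
true with probability $t$, put $x=1\wedge(-\beta^{-1}\ln t)$, and take as levels
$\beta$ times the cascade parameters. The averaged Boltzmann factor of a clause
lies between $e^{-\beta\min x}$ and $4e^{-\beta\min x}$. The clauses that ignore
the cavity spin cancel half of the short clauses in the correction term. Thus
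$\mathcal P\geq-\beta\cE(\nu)-C$, with $C$ depending only on $\rho,\Delta$.
Since $\ln Z_N\leq N\ln2-\beta U_N$, letting $\beta\to\infty$ gives
$e\leq\sup\cE$. So for $\Delta>\Delta_*$ some structure has $\cE_{1,\Delta}>0$.
\end{proof}


\section{Optimal Ultrametric Structures}

Fix $\rho>0$, the levels and a cap $M$. The laws of fields $x\leq M$ form a
compact set for the iterated weak topology, and $\cE$ is continuous on it. We
call a maximizer \emph{optimal}. Taking for $\nu'$ in (\ref{first}) the law of
$\tilde x\wedge M$, we see that an optimal structure satisfies
\begin{equation}\label{fix}
q=q_{\tilde x\wedge M}=\tilde q\;\mathbf 1\{\mbox{all thresholds are less than }M\}
\qquad\sm\mbox{-a.e.}
\end{equation}
This remains true after inserting a level at which nothing is revealed, since
the new generation of a tree can be contracted. So $\cE'(0)=0$ whenever $\nu'$
is bounded by $M$, even if $\nu'$ uses a new level. At an optimal structure we
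also have $\partial_\rho\cE=\int q^2d\sm\geq0$ and $\partial_\Delta\cE=\int
q^3d\sm\geq0$. The maximum of $\cE$, which is continuous in $(\rho,\Delta)$, is
therefore non-decreasing in both.

From now on $\rho=1$, $2/3\leq\Delta\leq2$, $\gamma=3\Delta-2$, and $\nu$ is
optimal with $x\not\equiv0$. Define
\[
a(y)=\E\eta_y(x)\ ,\quad b(y)=\E\eta_y(x\wedge x')\ ,\quad
A(y)=\E\eta_y(H^+)\ ,\quad B(y)=\E\eta_y(L)\ .
\]
Let $\tilde a(y)=\E_Q\eta_y(\tilde x)$, and let $r=\tilde a-a\geq0$, which
measures the effect of the cap. Then $a^2\leq b\leq a$, and $A=1-e^{-\Lambda}$
with $\Lambda=a+\frac32\Delta b\leq4a$.

Fix $y\in[y_l,y_{l+1})$ and let $u,v,t$ be the values of $\eta_y$ on
$H^+,H^-,L$. Write $l(z)$ for the index with $y_{l(z)}\leq z<y_{l(z)+1}$. On
$\cF_l$ the density of $Q$ is $V(1-t)$, where $V=\exp\int_0^yL_{l(z)}dz\geq1$.
Since $\tilde x_l=H^+_l-L_l$, symmetry between $H^+$ and $H^-$ gives
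\begin{equation}\label{cav}
\tilde a=\E[V(u-t)]\ ,\qquad 2\tilde a=1-\E[VG]\ ,\qquad G=1-u-v+t\ .
\end{equation}
By (\ref{table}) we have $G\geq(1-u)(1-v)$, whence
\begin{equation}\label{two}
A-B\leq\tilde a\leq\tfrac12(1-e^{-2\Lambda})\leq\Lambda\ .
\end{equation}

\begin{lemma}\label{gam}
We have $\gamma\geq10^{-11}$ and
$2\Delta q\leq\frac\gamma2\cdot\frac{16+8\gamma}{16+9\gamma}$.
\end{lemma}

\begin{proof}
Let $s=\PP(x>0)$, so that $q\leq s$. As $y\to\infty$, (\ref{two}) gives $s<1/2$
and $-\frac12\ln(1-2s)\leq s+\frac32\Delta s^2$. Expanding the logarithm,
$\gamma/2\geq\frac43s/(1-\frac32s)$. Thus $s\leq6\gamma/(16+9\gamma)$, which
gives the second claim.

The field $H^+$ exceeds all thresholds as soon as one of its terms does. So
$q_{H^+}\geq1-e^{-q-q^2}\geq q$, and $B\geq b$.

For $z<y$ let $u_z,v_z,t_z,G_z$ be conditional expectations given $\cF_{l(z)}$.
The variables $u_z,v_z$ are independent with the same law, and $u_zv_z\leq
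t_z\leq u_z\wedge v_z$. Jensen's inequality at each level gives
$yL_{l(z)}\geq-\ln(1-t_z)\geq t_z+t_z^2/2$. We also have the identity
$G_zt_z=t_z-u_zv_z+(u_z-t_z)(v_z-t_z)$. Since $V-1\geq\int_0^yL_{l(z)}dz$,
\[
\E[(V-1)G]\geq B-A^2+\frac1y\int_0^yD_z\,dz\ ,\qquad
D_z=\E\big[(u_z-t_z)(v_z-t_z)+\tfrac12G_zt_z^2\big]\ .
\]
Insert this in (\ref{cav}) and use $2A+A^2\leq2\Lambda\leq2a+3\Delta B$. We get
\begin{equation}\label{DB}
\frac1y\int_0^yD_z\,dz\leq\gamma B\ .
\end{equation}

Now choose $y$ maximizing $A(y)y^{-1/3}$. Then $B\leq3A^2$ by (\ref{hardy}). The
left derivative at $y$ and the concavity of $h$ give $\E h(u_z)\geq A/3$ for all
$z<y$. Since $h(u)\leq u\sqrt{1-u}$, Cauchy-Schwarz gives $\E u_z(1-u_z)\geq
A/9$. With $\epsilon=10^{-3}$ we have
\[
\E[u_z;u_z\leq\epsilon]^2\leq D_z+2\epsilon B\ ,\qquad
\big(\E u_z^2(1-u_z)\big)^2\leq2D_z\ ,
\]
the first because $u_zv_z\leq(u_z-t_z)(v_z-t_z)+t_z(u_z+v_z)$. Hence
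\[
A/9\leq\sqrt{D_z+6\epsilon A^2}+\epsilon^{-1}\sqrt{2D_z}\ .
\]
This forces $D_z\geq10^{-10}A^2$, and (\ref{DB}) proves the first claim.
\end{proof}

Suppose now that $\Delta_R=\Delta_*$ for some $R$. Let $\delta\downarrow0$ along
a sequence and put $\Delta=\Delta_*+\delta$. By monotonicity, for each $\delta$
there is an $R$-level structure with $\cE_{1,\Delta}=\cE_0>0$. Keep its levels
and take an optimal structure with a large cap $M>1/y_1$. It satisfies
$4\Phi(x)\geq\Phi(L)\geq\cE_0$, so $a(1/M)\geq\Phi(x)/(2M)\geq\cE_0/(8M)$. We
can therefore choose $M$ so large that
\begin{equation}\label{bigM}
e^{-y_1M/2}\leq\delta\,a(1/M)^2\ .
\end{equation}
We call these structures a \emph{critical sequence}. Limits are taken along it,
passing to subsequences freely, and constants do not depend on $\delta$. Since
$e(1,\Delta-\delta)=0$, the terms containing $e$ in Theorem \ref{bound} vanish.

\begin{lemma}\label{reg}
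There are $c,C$ and $\theta\in(1/3,1/2)$ such that, far enough along a critical
sequence,
\begin{align}
r(y)&\geq c\,b(y)-8a(y)^2&&(y>0)\ ,\label{rlow}\\
r(y)&\leq(6e^{-yM/4}+\delta)\,b(y)&&(y\geq1/M)\ ,\label{rup}\\
a(Ky)&\leq CK^\theta a(y)&&(y\geq C/M,\ K\geq1)\ .\label{grow}
\end{align}
\end{lemma}

\begin{proof}
By (\ref{by}) and Lemma \ref{gam}, $B\leq(\frac32\Delta-c)b$. Then (\ref{two})
and $A\geq\Lambda-\Lambda^2/2$ give (\ref{rlow}).

Let $\hat x=\tilde x\wedge M$, so that $r(y)=\E_Q[e^{-y\hat x_l}-e^{-y\tilde
x_l}]$. By (\ref{table}) the integrand is at most $e^{-yM}$. With (\ref{bigM})
this proves (\ref{rup}) for $y\geq y_1$. Let $y<y_1$. If $\hat x_0<M/2$, the
same bound as $y\uparrow y_1$ gives $1-e^{-y_1(\tilde x_0-\hat x_0)}\leq
e^{-y_1M/2}$, so the integrand is at most $e^{-y_1M/2}$. The event $\hat x_0\geq
M/2$ contributes at most $2e^{-yM/4}r(y/2)$, by factoring a difference of
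squares. Since $r\leq3b$ by (\ref{two}), we have (\ref{rup}).

The two bounds imply $b\leq C_1a^2$ for $y\geq C/M$. Take $K=4C_1$. Then
$a(Ky)/K\leq\sqrt{b(y)/K}\leq a(y)/2$. By (\ref{flow}), Cauchy-Schwarz and
(\ref{table}),
\[
\frac{a(y)}2\leq y\int_y^{Ky}\E\big[\eta_z(x)^2\big]\frac{dz}{z^2}
\leq\sqrt{2\big(b(y)-b(Ky)/K\big)}\ .
\]
So $b(Ky)\leq K(1-1/(8C_1))\,b(y)$. Iterating, and using $a^2\leq b\leq C_1a^2$,
we obtain (\ref{grow}).
\end{proof}


\section{Replica Symmetry Breaking at the Tricritical Point}

\begin{theorem}[No finite number of levels is exact]\label{main}
For every $R\geq1$,
\[
\Delta_*<\Delta_R\ .
\]
Consequently, let $\Delta_*/(1+\Delta_*)<p<\Delta_R/(1+\Delta_R)$. Then the
$R$-level prediction for the threshold of $(2+p)$-SAT is $1/(1-p)$, in the sense
that some $R$-level trial energy is positive if and only if $\alpha>1/(1-p)$.
Yet there is $\alpha<1/(1-p)$ at which, with high probability, every assignment
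violates a positive fraction of the clauses.
\end{theorem}

The consequence follows from the definitions, the continuity of $e$, and the
remark on $\rho>1$ after (\ref{cubic}). To prove the inequality we show that no
critical sequence exists. Assume there is one. By Lemma \ref{gam},
$\gamma_*=3\Delta_*-2>0$. In this section $\cK$ is taken at $\Delta_*$.

\subsection{Windows without levels}

\begin{definition}
A \emph{window} is a choice of a scale $y^*$ for each term of the critical
sequence with the following properties. After rescaling to $y^*=1$, with
$F=a(1)$ and some fixed $l\in\{0,\ldots,R\}$,
\[
y_l\to0\ ,\quad y_{l+1}\to\infty\ ,\quad M\to\infty\ ,\quad F\to0\ ,\quad
a(y)\leq CF\max(y^{1/4},y^\theta)\ \ \mbox{for all }y>0\ .
\]
\end{definition}

Fix a window and write $X=x_l$. A measure $\pi$ on $(0,\infty)$ is regarded as a
measure on constant fields. Put
\[
\cL(\phi)=\iint\big[3\Delta_*\phi(x\wedge x')+\phi(x+x')+\phi(|x-x'|)
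-2\phi(x)-2\phi(x')\big]\,\pi(dx)\pi(dx')\ .
\]
If $\phi$ is bounded and Lipschitz with $\phi(0)=0$, the integrand is
$O(x\wedge x'\wedge1)$.

\begin{lemma}\label{lim}
Along a subsequence there is $\pi\neq0$, with $\pi(t,\infty)\leq
C\max(t^{-1/4},t^{-\theta})$, such that $F^{-1}\E g(X)$ and $F^{-1}\E g(H_l^+)$
tend to $\int g\,d\pi$ for every continuous $g=O(x\wedge1)$. Moreover
$\cL(\phi)=0$ for $\phi\in C_c^2(0,\infty)$, and $\cK(\pi,\pi,w)=0$ for every
bounded field $w$.
\end{lemma}

\begin{proof}
For fixed $t>0$ we eventually have $a(1/t)=\E(1-e^{-X/t})$. So $\PP(X>t)\leq
2a(1/t)$ and $\E(X\wedge t)\leq2ta(1/t)$. These bounds give the convergence for
$X$, and $\int(1-e^{-x})d\pi=1$. By (\ref{hardy}),
\begin{equation}\label{pair}
b(y)+B(y)\leq CF^2\max(y^{1/2},y^{2\theta})\ .
\end{equation}
In particular $A(y)=a(y)+O(F^2)$ for fixed $y$, so $H_l^+$ has the same limit.

Fix $y$ and let $\phi(x)=1-e^{-yx}$. On $\cF_l$ the density of $Q$ is at least
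$e^{-y_lL_l}$, so $Q$ is within $B(y_l)=o(F^2)$ of $\PP$ in total variation
there. (For $l=0$ they agree.) Also $r(y)=o(F^2)$ by (\ref{rup}). Hence
$a=\E\phi(H_l^+-L_l)+o(F^2)$. Since $A=a+\frac32\Delta b-\frac12a^2+o(F^2)$,
\[
\tfrac32\Delta\,\E\phi\big((x\wedge x')_l\big)-\tfrac12a^2
+\E\big[\phi(H_l^+-L_l)-\phi(H_l^+)\big]=o(F^2)\ .
\]
In each expectation, the event that one of the two values at level $l$ is less
than $\tau$ contributes at most $C\tau(b+B)(1/\tau)\leq C\tau^{1-2\theta}F^2$.
Off this event we use the last part of (\ref{table}). Divide by $F^2$, pass to
the limit, and let $\tau\to0$. Since
$-\phi(x)\phi(x')=\phi(x+x')-\phi(x)-\phi(x')$, the result is $\cL(\phi)=0$.

Now $1-e^{-yx}=\int_0^\infty y^2e^{-yt}(t\wedge x)\,dt$. The continuous function
$t\mapsto\cL(t\wedge\cdot)$ grows at most linearly and has zero Laplace
transform, so it vanishes. Therefore $\cL$ vanishes on signed mixtures of the
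functions $t\wedge x$ over bounded $t$. These include $C_c^2(0,\infty)$, and the
concave function $\phi(x)=\Phi(w\wedge x)$, for which
$\cL(\phi)=3\cK(\pi,\pi,w)$.
\end{proof}

\subsection{Every window is unstable}

Let $m$ be a finite measure on $[0,\infty)$ with compact support. Let $\xi$ be a
bounded variable revealed at a single level $z$, with $X+\xi\geq0$ for $X$ in
the support of $m$. Denote by $\mu_{m,\xi}$ the signed measure that removes the
constants $X$, distributed as $m$, and puts the fields $X+\xi$ in their place.

\begin{lemma}\label{unst}
One can choose $m,\xi,z$ so that $\cK(\pi,\mu_{m,\xi},\mu_{m,\xi})>0$, with
either $m=\delta_0$, or $m=\chi\pi$ for a continuous $\chi:(0,\infty)\to[0,1]$
of compact support.
\end{lemma}

\begin{proof}
Since $\mu=\mu_{m,\xi}$ has mass zero, $3\cK(\delta_x,\mu,\mu)$ is the integral
against $\mu(du)\mu(du')$ of
\begin{equation}\label{hess}
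3\Delta_*\Phi(x\wedge u\wedge u')+\Phi\big(x\wedge(u+u')\big)
+2\Phi\big(u\wedge(u'+x)\big)-2\Phi(u\wedge u')\ .
\end{equation}
Suppose first that $\pi$ has no mass in $(0,2t)$ for some $t>0$. Take
$m=\delta_0$ and $\xi=t$. For $x\geq2t$ the integral of (\ref{hess}) is
$\gamma_*t>0$, as required.

Otherwise the support of $\pi$ accumulates at $0$. Applying $\cL(\phi)=0$ to
functions $\phi\geq0$ supported in a $\pi$-null interval shows that the support
is closed under addition. So it is the whole half-line.

Let $\varepsilon,\varepsilon'$ be independent signs revealed at a level $\tau$.
Let $\partial_1\partial_2$ be the mixed difference with respect to replacing
each of them by $0$, and put
\[
\omega_1(d)=\partial_1\partial_2\Phi\big((d+\varepsilon)\wedge\varepsilon'\big)\ ,
\qquad
\omega_2(d)=\partial_1\partial_2\Phi\big((d+\varepsilon+\varepsilon')\wedge0\big)\ .
\]
Both vanish for $|d|\geq2$. Expand $\Phi=\E-\frac\tau2{\rm Var}+O(\tau^2)$ and
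integrate over $[-2,2]$. The means cancel. In both cases the variance has
integral $3$ with two signs, $5/3$ with one, and $0$ with none. Thus
$I_i=\int\omega_i=\tau/6+O(\tau^2)$, and we fix $\tau$ so that $I_1,I_2>0$.

Take $\xi=\sigma\varepsilon$, $z=\tau/\sigma$, and for the moment let $m$ be
Lebesgue measure on $[\sigma,1]$. At base points $X,X'$, the last three terms of
(\ref{hess}) contribute
\[
\sigma\omega_2\Big(\frac{X+X'-x}\sigma\Big)
+2\sigma\omega_1\Big(\frac{X-X'-x}\sigma\Big)
-2\sigma\omega_1\Big(\frac{X-X'}\sigma\Big)\ .
\]
The densities of $X\pm X'$ are Lipschitz. So the integral of this expression is
$O(\sigma^2)$, is $C\sigma^2$-Lipschitz in $x$, and vanishes at $x=0$. The
contribution of the first term is $O(\sigma)$. It vanishes unless
$|X-X'|\leq2\sigma$ and $X,X'\leq x+\sigma$, and it equals
$3\Delta_*\sigma\omega_1((X-X')/\sigma)$ when $X,X'\leq x-\sigma$. Hence
$3\sigma^{-2}\cK(\delta_x,\mu,\mu)$ is $O(x\wedge1)$ uniformly in $\sigma$, and
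as $\sigma\to0$ it tends to
\[
\gamma_*I_1\,(x\wedge1)+I_2\,\big(x\wedge(2-x)\big)_+>0\ .
\]
By dominated convergence $\cK(\pi,\mu,\mu)>0$ for a small $\sigma$.

This is a quadratic form in $m$ with a bounded continuous kernel. Since $\pi$
has full support, $m$ is a weak limit of measures $\chi\pi$ with $\chi\geq0$
continuous and supported in $[\sigma,1]$. One of them keeps the form positive,
and we divide it by $\max\chi$.
\end{proof}

\begin{lemma}\label{gain}
In a window there are, eventually, structures $\nu_s$ with
$\cE(\nu_s)\geq cF^3$ and with $\E_{\nu_s}\eta_y(x)\leq Ca(y)$ for all $y$.
\end{lemma}

\begin{proof}
Take $m,\xi,z$ from Lemma \ref{unst}, and insert the level $z$ between $y_l$ and
$y_{l+1}$, without renumbering. Add an independent coin to $\cF_l$ and use it to
define an event $\cA$. Its probability given the old $\cF_l$ is $\chi(X)$ if
$m=\chi\pi$, and $F\mathbf 1\{X\leq1\}$ if $m=\delta_0$. In both cases
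$F^{-1}\PP(\cA,X\in\cdot)\to m$ weakly. The \emph{modified} field equals $X+\xi$
on $\cA$ and $x$ elsewhere. Let $\nu'$ be its law, $\mu=\nu'-\nu$ and
$\nu_s=\nu+s\mu$. It is bounded by $M$, so $\cE'(0)=0$.

The higher derivatives are mixed differences over three independent sites. We
estimate them with Lemma \ref{prod} of the Appendix, whose notation we use. A
site of the first kind switches from $x$ to the modified field. Its weight $w$
is the larger of the two values at level $l$, and $\epsilon=\mathbf
1_{\cA}\vee(w\wedge1)$. A site of the second kind, which is always site $3$,
switches $x$ or the pair $H^\pm$ on from $0$. Its weight is $X$ or
$H_l^++H_l^-$, and $\epsilon=w\wedge1$.

Assumption (i) of Lemma \ref{prod} holds by monotonicity and additivity, on
setting the fields of the sites in question to $0$. At level $l$, a switch of
the first kind has an effect of at most $C\mathbf 1_{\cA}$, and one of the
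second kind at most $w$. This gives (ii). Finally $\E\epsilon=O(F)$ and
$\E\zeta=O(a(y_l)+y_lF)=o(F)$.

Given the Poisson numbers, $\cE'''(s)$ is a sum of mixed differences over
triples of sites of the first kind. By (\ref{P1}), $|\cE'''(s)|\leq CF^3$ on
$[0,1]$.

By (\ref{second}) and $\tilde q\geq q$,
\[
\tfrac12\cE''(0)\geq3\Delta\int qq_\mu^2\,d\sm+\iint(J_H-J_0)\,d\kappa\,d\kappa\ .
\]
Each term here has two sites of the first kind and one of the second. In
$\nu\wedge\mu$, we count the extra copy of $x$ as part of the site that is
modified. By (\ref{P2}) we may replace each $\partial_{123}\Phi(f)$ by
$\E\,\partial_{123}f_l$, with error $o(F^3)$.

If there is an extra copy, with value $X''$ at level $l$, then
$|\partial_{123}f_l|\leq C\mathbf 1_{\cA_1}\mathbf 1_{\cA_2}(X''\wedge
w_3\wedge1)$. This has mean $o(F^3)$, because for every fixed $t<1$
\[
\E(X''\wedge w_3\wedge1)\leq\E(X''\wedge t)+\PP(X''>t)\PP(w_3>t)
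\leq Ct^{1-\theta}F+O(F^2)\ .
\]
In the remaining terms, replace $x$ and $H^\pm$ by their values at level $l$. By
(\ref{table}) this changes $\partial_{123}f_l$ by at most $C\mathbf
1_{\cA_1}\mathbf 1_{\cA_2}(w_3\wedge y_{l+1}^{-1})$. The mean is at most
$CF^2a(y_{l+1})/y_{l+1}=o(F^3)$, and there is no change if $l=R$.

What is left on $\cA_1\cap\cA_2$ is a Lipschitz function of the values at level
$l$, bounded by $C(w_3\wedge1)$. The probability that both $H_l^\pm$ exceed a
fixed $t$ is $O(F^2)$. So in the limit only one of them is non-zero, and by
Lemma \ref{lim} it is distributed as $\pi$. The terms obtained are exactly those
of (\ref{hess}). Therefore
\[
\cE(\nu_s)\geq\cE(\nu)+F^3\big(3s^2\cK(\pi,\mu_{m,\xi},\mu_{m,\xi})-Cs^3-o(1)\big)\ ,
\]
and a small fixed $s$ proves the first claim.

The modification raises $\E\eta_y$ by at most $CF(y\wedge1)$. This is clear for
$y\geq y_l$, and follows from (\ref{P1}) with $I=\{1\}$ for $y<y_l$. Since
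$F(y\wedge1)\leq a(y)$, the second claim follows.
\end{proof}

\subsection{End of the proof}

Define the weight of a scale, the largest weight and the total weight by
\[
W(y)=\frac{a(y)^3}{y}\ ,\qquad W_{\max}=\max_yW(y)\ ,\qquad
\overline W=\int_0^\infty W(y)\frac{dy}y\ .
\]
Under rescaling they change in the same way as $\cE$. Lemma \ref{gain},
(\ref{b0}) and (\ref{hardy}) show that every window satisfies
\begin{equation}\label{small}
W(y^*)\leq C\delta\,\overline W\ .
\end{equation}
We argue as in the concentration-compactness method. Let $\bar y$ maximize $W$.
Along a subsequence, one of three cases occurs.

\medskip\noindent
\emph{Case 1: $\overline W\leq CW_{\max}$ and $\bar yM\leq C$.} Here it pays to
exceed the cap. Rescale to $M=1$ and put $\varphi=\Phi(x)\leq1$. Since $a(y)\leq
y\varphi$, we have $\int q^3d\sm\leq C\varphi^3$. Also $b(y)\geq yb(1)\geq
y\varphi^2/4$ for $y\leq1$. By (\ref{rlow}) there is a fixed $y<1$ with
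$r(y)/y\geq c\varphi^2$.

Insert this level $y<y_1$, and let $w$ be a field that equals $0$ or $T$ with
probability $1/2$ each, revealed at that level. If $f$ does not use the new
level, then
\[
\Phi(f\wedge w)=-y^{-1}\,\E\ln\big(1-\tfrac12\eta_y(f\wedge T)\big)\ .
\]
Let $\nu'$ be the law of $w$. By (\ref{first}) and (\ref{fix}),
$\cE'(0)=2\Phi(\tilde x\wedge w)-2\Phi(\tilde x\wedge M\wedge w)$. Its limit as
$T\to\infty$ is at least $r(y)/y$, so $\cE'(0)\geq c\varphi^2$ for large $T$.
Since $|J_H-J_0|\leq C\varphi$, (\ref{second}) gives $\cE''(0)\geq-C\varphi$.
Since $x_0\leq1$ and $w_0\leq y^{-1}\ln2$, we have $|\cE'''|\leq C$. Taking for
$s$ a small multiple of $\varphi$, we get $\cE(\nu_s)\geq c\varphi^3$, while
$\int q_{\nu_s}^3d\sm\leq C\varphi^3$. This contradicts (\ref{b0}).

\medskip\noindent
\emph{Case 2: $\overline W\leq CW_{\max}$ and $\bar yM\to\infty$.} Rescale to
$\bar y=1$. We may assume that each level either tends to $0$ or stays bounded
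below. For $y\leq1$ we have $ya(1)\leq a(y)\leq y^{1/3}a(1)$. Given $t<1$, let
$y^*$ maximize $a(y)y^{-1/4}$ on $(0,t]$. Then $t^9\leq y^*\leq t$ and
$W(y^*)\geq t^{18}W_{\max}$.

Let $t\to0$ so slowly that $\delta=o(t^{18})$, that $Mt^9\to\infty$, and that
the levels tending to $0$ are $o(t^9)$. Then $y^*$ is a window. Indeed
$F\leq t^{1/3}$, and the bound on $a$ holds below $y^*$ by the choice of $y^*$
and above it by (\ref{grow}). This contradicts (\ref{small}).

\medskip\noindent
\emph{Case 3: $\overline W/W_{\max}\to\infty$.} Measure distances by
$d(y,y')=|\ln(y/y')|$ and fix a large $n$. Call $y$ \emph{flat} if $W(y')\leq
W(y)e^{d(y,y')/n}$ for all $y'$. Call \emph{special} the $R$ levels, the point
$1/M$, and a point $y_\circ$ with $a(y_\circ)=1/n$ if there is one.

For any $y$, a maximizer of $W(y')e^{-d(y,y')/n}$ is flat. If all flat points
were within distance $n$ of special ones, it would follow that $\overline
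W\leq6n(R+2)W_{\max}$. So eventually there is a flat $y^*$ farther than $n$ from
every special point. It lies above $1/M$, because $W(y)\leq8(yM)^2W(1/M)$ for
$y\leq1/M$. It satisfies $a(y^*)\leq1/n$, because $W(y)\leq
n^3W(y_\circ)y_\circ/y$ for $y\geq y_\circ$. Letting $n\to\infty$ slowly we get
a window, and by flatness its limit satisfies $\pi(t,\infty)\leq Ct^{-1/3}$.

We cut off $\pi$ by a cubic analogue of the IMS localization formula for
Schr\"odinger operators. Let $g(x)=1\wedge(2-|\ln x|/T)_+$, $\pi_T=g\pi$ and
$g_i=g(x^i)$. Since $\cK(\pi,\pi,\delta_x)=0$ for every $x$,
\[
\cK(\pi_T,\pi_T,\pi_T)=\iiint k\cdot\Big(g_1g_2g_3-\frac{g_1^3+g_2^3+g_3^3}3\Big)
\,d\pi^{\otimes3}\ .
\]
The integrals converge absolutely, and the parenthesis is at most
$\sum_{i<j}(g_i-g_j)^2$ in absolute value. Divide the domain into boxes
$x^i\in[e^{n_i},e^{n_i+1})$, and let $d=\max n_i-\min n_i$. The integral of
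$|k|$ over a box is at most $Ce^{-d/3}$, and the parenthesis is
$O((d+1)^2/T^2)$ there. For given $d$, at most $C(T+d)(d+1)$ boxes contribute.
Hence $\cK(\pi_T,\pi_T,\pi_T)=O(1/T)$.

Take $\mu=\mu_{m,\xi}$ from Lemma \ref{unst}. For $s\leq1$ and $T$ large,
$\omega=\pi_T+s\mu$ is a finite positive measure on bounded fields, once the
mass at the field $0$ is discarded. By (\ref{cubic}) and (\ref{b0}) at
$\Delta_*$, $\cK(\omega,\omega,\omega)\leq0$. Let $T\to\infty$ and use
$\cK(\pi,\pi,\mu)=0$. We obtain
\[
3s^2\cK(\pi,\mu,\mu)+s^3\cK(\mu,\mu,\mu)\leq0\ ,
\]
which is false for small $s$. This completes the proof of Theorem \ref{main}.


\section{Conclusions}

Ultrametric structures with non-random multi-overlaps determine how many long
clauses a critical 2-SAT formula can absorb at zero energy per site, but the
optimization over the number of levels cannot be truncated. The sequence
$\Delta_R$ converges to $\Delta_*$ and never reaches it. If the tricritical
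point is defined through exact satisfiability, it is at most $\Delta_*$, so
every finite prediction misses it as well.

The proof uses compactness and gives no numerical bound on $\Delta_R-\Delta_*$.
It shows that the number of levels needed for the threshold diverges as $p$
decreases to $\Delta_*/(1+\Delta_*)$. It does not decide whether that number is
infinite at some fixed larger $p$, and it makes no claim about pure K-SAT.


\appendix

\section{Mixed differences across the first levels}

In a window $F$ may be far smaller than $y_l$. The effect of the levels
$y_1,\ldots,y_l$ must therefore be estimated with one small factor for each
site.

Assume $y_l\leq1$. Consider three independent filtered spaces, the sites, and an
independent background. Each site has two versions, and to each of the eight
choices of versions corresponds an integrable $\cF_l$-measurable variable
$f_l\geq0$. Let $\partial_I$ be the mixed difference in the versions of the
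sites of $I\subset\{1,2,3\}$, the other versions being arbitrary. Site $i$
carries $\cF_l$-measurable variables $w_i\geq0$ and
$\epsilon_i\in[w_i\wedge1,1]$. We assume:
\begin{itemize}
\item[(i)] for every set $J$ of sites there is $f^J_l$, depending neither on
their randomness nor on their versions, with $0\leq f_l-f_l^J\leq\sum_{i\in
J}w_i$;
\item[(ii)] $|\partial_If_l|\leq C\prod_{i\in I}\epsilon_i$ whenever $I$ meets
$\{1,2\}$.
\end{itemize}
Put $\zeta_i=(1\wedge y_lw_i)+y_l\epsilon_i\leq2\epsilon_i$. A superscript $(j)$
denotes conditional expectation given $\cF_j$.

\begin{lemma}\label{prod}
For $0\leq j\leq l$ and $I$ meeting $\{1,2\}$,
\begin{equation}\label{P1}
|\partial_If_j|\leq C\prod_{i\in I}\epsilon_i^{(j)}\ .
\end{equation}
If moreover $f_l^{\{1,2,3\}}=0$, then
\begin{equation}\label{P2}
|\E\,\partial_{123}f_0-\E\,\partial_{123}f_l|\leq
C\sum_i\E\zeta_i\prod_{i'\neq i}\E\epsilon_{i'}\ .
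\end{equation}
The constants depend only on $l$ and on the constant in {\rm(ii)}.
\end{lemma}

\begin{proof}
We use the chain rule for differences. Interpolating $g$ affinely in each
version shows that $\partial_I\Psi(g)$ is an average of
\[
\sum_{\mathcal P}\Psi^{(|\mathcal P|)}(g)\prod_{I'\in\mathcal P}\partial_{I'}g\ ,
\]
where $\mathcal P$ runs over the partitions of $I$, and $g$ and its differences
stay in the convex hulls of their values. Let $w_{i,j}$ be the recursion
(\ref{rec}) of $w_i$. Since $\phi_\vartheta(t)\leq t$, we have
$1-e^{-y_jw_{i,j}}\leq\zeta_i^{(j)}$. In particular
$y_jw_{i,j}\leq2\zeta_i^{(j)}$ whenever $\zeta_i^{(j)}\leq1/2$.

Assume (\ref{P1}) at level $j\geq1$ and condition on $\cF_{j-1}$. Call site $i$
small if $\zeta_i^{(j-1)}\leq1/2$; otherwise $\epsilon_i^{(j-1)}\geq1/4$. If
site $3$ is not small, we drop it from $I$ by the triangle inequality. Let $J$
be the set of small sites of $I$. Let $f^*$ be $f^J$ with the versions of
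$I\setminus J\subset\{1,2\}$ fixed, and put $g=y_j(f_j-f_j^*)$. By (i), (ii) and
additivity,
\[
-C\leq g\leq C+\sum_{i\in J}y_jw_{i,j}\ ,\qquad|\partial_3f_j|\leq w_{3,j}\ .
\]
For $I'\subset I$ meeting $\{1,2\}$, and for the single index $3$ if it is in
$I$, the chain rule gives
\[
|\partial_{I'}e^{-g}|\leq Cy_j\prod_{i\in I'}\epsilon_i^{(j)}\ ,\qquad
|\partial_3e^{-g}|\leq C\zeta_3^{(j)}\ .
\]
At points where $\zeta_3^{(j)}>1/2$, one obtains these bounds by dropping the
index $3$.

Let $Z$ be the conditional mean of $e^{-g}$ with weight proportional to
$e^{-y_jf_j^*}$. Under this weight the sites of $J$ remain independent and keep
their laws. So $c\leq Z\leq C$. Bounding $\epsilon_i$ by $1$ for $i\notin J$, we
see that $Z$ satisfies the last two bounds with $j-1$ in the superscripts. Since
$f_{j-1}=f^*_{j-1}-y_j^{-1}\ln Z$, the chain rule for the logarithm proves
(\ref{P1}) at level $j-1$.

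For (\ref{P2}), let $\Theta_j=\sum_i\zeta_i^{(j)}\prod_{i'\neq
i}\epsilon_{i'}^{(j)}$, which is a martingale. It is enough to show that
\[
\partial_{123}f_{j-1}=\E[\partial_{123}f_j\,|\,\cF_{j-1}]+O(\Theta_{j-1})\ .
\]
If some site is not small, this follows from (\ref{P1}). Otherwise $f^*=0$, and
we claim that
\[
\partial_{123}e^{-g}=-\partial_{123}g+O(y_j\Theta_j)\ .
\]
Where some $\zeta_i^{(j)}>1/2$, both differences are $O(y_j\Theta_j)$. Elsewhere
$0\leq g\leq2\sum_i\zeta_i^{(j)}$, which controls the error in the term with one
block. Every other partition has either the block $\{3\}$, which gives a factor
$\zeta_3^{(j)}$, or two blocks meeting $\{1,2\}$, which give a second factor
$y_j\leq y_l$. This proves the claim. Since $0\leq1-Z\leq\sum_i\zeta_i^{(j-1)}$,
the same argument gives $\partial_{123}\ln Z=\partial_{123}Z+O(y_j\Theta_{j-1})$.
Combining the two expansions ends the proof.
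\end{proof}


\begin{thebibliography}{99}

\bibitem{akkk} D. Achlioptas, L. M. Kirousis, E. Kranakis, D. Krizanc,
\emph{Rigorous results for random $(2+p)$-SAT}, Theoret. Comput. Sci.
\textbf{265} (2001).

\bibitem{amm} D. Achlioptas, R. Menchaca-Mendez, \emph{Unsatisfiability bounds
for random CSPs from an energetic interpolation method}, ICALP 2012.

\bibitem{av} D. Achlioptas, F. Vorobyev, \emph{The random $k$-SAT threshold is
at most the survey propagation prediction}, arXiv:2611.40512.

\bibitem{ass} M. Aizenman, R. Sims, S. L. Starr, \emph{Extended variational
principle for the Sherrington-Kirkpatrick spin-glass model}, Phys. Rev. B
\textbf{68}, 214403 (2003).

\bibitem{bsz} Z. Bartha, N. Sun, Y. Zhang, \emph{Breaking of 1RSB in random
regular MAX-NAE-SAT}, FOCS 2019.

\bibitem{bmw} G. Biroli, R. Monasson, M. Weigt, \emph{A variational description
of the ground state structure in random satisfiability problems},
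arXiv:cond-mat/9907343.

\bibitem{lds} L. De Sanctis, \emph{Random Multi-Overlap Structures for
Optimization problems}, arXiv:cond-mat/0411727.

\bibitem{dss} J. Ding, A. Sly, N. Sun, \emph{Proof of the satisfiability
conjecture for large $k$}, Ann. of Math. \textbf{196} (2022).

\bibitem{fl} S. Franz, M. Leone, \emph{Replica bounds for optimization problems
and diluted spin systems}, J. Stat. Phys. \textbf{111} (2003).

\bibitem{mmz} S. Mertens, M. M\'ezard, R. Zecchina, \emph{Threshold values of
random K-SAT from the cavity method}, Random Structures Algorithms \textbf{28}
(2006).

\bibitem{mp} M. M\'ezard, G. Parisi, \emph{The cavity method at zero
temperature}, J. Stat. Phys. \textbf{111} (2003).

\bibitem{mz} R. Monasson, R. Zecchina, \emph{Tricritical points in random
combinatorics: the $(2+p)$-SAT case}, arXiv:cond-mat/9810008.

\bibitem{mzkst} R. Monasson, R. Zecchina, S. Kirkpatrick, B. Selman,
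L. Troyansky, \emph{$2+p$-SAT: relation of typical-case complexity to the nature
of the phase transition}, Random Structures Algorithms \textbf{15} (1999).

\bibitem{mpr} A. Montanari, G. Parisi, F. Ricci-Tersenghi, \emph{Instability of
one-step replica-symmetry-broken phase in satisfiability problems}, J. Phys. A
\textbf{37} (2004).

\bibitem{oai} OpenAI, \emph{The M\'ezard-Parisi formula for diluted spin
glasses}, preprint (2026).

\bibitem{p1} D. Panchenko, \emph{The M\'ezard-Parisi formula}, arXiv:2610.39545.

\bibitem{p2} D. Panchenko, \emph{The satisfiability threshold for random K-SAT
and the zero-temperature M\'ezard-Parisi formula}, arXiv:2611.35973.

\bibitem{pt} D. Panchenko, M. Talagrand, \emph{Bounds for diluted mean-fields
spin glass models}, Probab. Theory Related Fields \textbf{130} (2004).

\bibitem{rk} \emph{The Random $k$-SAT threshold}, arXiv:2612.21251.

\end{thebibliography}

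\end{document}
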